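\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\Arikan}{Ar\i kan}
\newcommand{\Sasoglu}{\c{S}a\c{s}o\u{g}lu}
\newcommand{\prob}{\mathrm{Pr}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{lemm}{Lemma}
\newtheorem{theo}[lemm]{Theorem}

\begin{document}
\title{Fast Polarization When the Constant Is Unbounded:\\ A Sharp Exponent for Sources with Known State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fast polarization lemma rests on a recursion with a constant factor $K$. For a source with memory, $K$ measures the dependence between adjacent blocks, and may grow with the block length $N$. We study this case for \Arikan's transform. Any unbounded growth can destroy fast polarization, even for stationary erasures. Suppose, however, that the memory lies in a stationary state known to the decoder, and that the joint law of two adjacent blocks is at least $cN^{-\gamma}$ times the product of their laws, with $\gamma<1/2$. Then almost every path that polarizes to $0$ does so with exponent at least $1/2-\gamma$, however large $K$ is. An example shows that $1/2-\gamma$ cannot be improved. The exponent $1/2$ returns if also $K\leq 2^{N^\kappa}$ with $\kappa<1/2-\gamma$. For general stationary sources, we obtain exponent $1/2$ on these paths when the two laws agree to within a factor $O(N^{\gamma})$ with $\gamma<1/6$.
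\end{abstract}

\section{Introduction}
Polar codes \cite{Arikan} owe their small error probability to fast polarization. This property was established by \Arikan\ and Telatar \cite{ArikanTelatar} and put in a general form by \Sasoglu\ \cite[Lemma 5.9]{Sasoglu}. Tal \cite[Lemma 2]{Tal} found a short proof, which also gives an almost sure conclusion. For \Arikan's kernel, his result reads as follows.

\begin{lemm}
\label{lemm:tal}
Let $B_0,B_1,\ldots$ be independent fair bits. Let the $[0,1]$-valued process $Z_m$ converge almost surely to a $\{0,1\}$-valued limit, and suppose that for a constant $K\geq1$,
\begin{equation}
\label{eq:recursion}
Z_{m+1}\leq K\cdot Z_m^{1+B_m}\;.
\end{equation}
Then, for every $0<\beta<1/2$,
\begin{equation}
\label{eq:fast}
\lim_{m_0\to\infty}\prob[\mbox{$Z_m\leq 2^{-2^{\beta m}}$ for all $m\geq m_0$}]=\prob[Z_m\to0]\;.
\end{equation}
\end{lemm}

The point of Tal's proof is that $K$ costs nothing: once $Z_m$ is small, $K\leq Z_m^{-\theta}$ with $\theta$ close to $0$. Our aim is to see how far this goes when $K$ is replaced by an unbounded sequence $K_m$.

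The question arises for sources with memory, which we now set up. Let $(X_t,Y_t)$ be a stationary process, with $X_t$ binary and $Y_t$ in a finite alphabet. We attach a bit $U$ and side information $Q$ to each block of length $N=2^m$. For $m=0$ these are $X_t$ and $Y_t$. Two adjacent blocks of length $2^m$, carrying $(U,Q)$ and $(U',Q')$, form a block carrying
\[
\bigl(U+U',(Q,Q')\bigr)\quad\mbox{if $B_m=0$}\;,\qquad
\bigl(U',(Q,Q',U+U')\bigr)\quad\mbox{if $B_m=1$}\;.
\]
From here on, $Z_m\triangleq2\sum_q\sqrt{p_{U,Q}(0,q)\,p_{U,Q}(1,q)}$ is the Bhattacharyya parameter of a block of length $2^m$. It is a function of $B_0,\ldots,B_{m-1}$.

We say that the source has a \emph{known state} if $Y_t=(Y_t',T_t)$ and, given the stationary process $T$, the pairs $(X_t,Y_t')$ are independent, each with a law determined by $T_t$. Fading channels with receiver side information are of this kind. So is an \emph{erasure source}, in which the $X_t$ are independent fair bits, and $X_t$ is erased if $T_t=1$ and revealed if $T_t=0$. For a general source we put $T_t\triangleq(X_t,Y_t)$. In either case, $P(x)$ is the probability that $T$ spells the word $x$ at a given location. We consider two conditions, each required for all $N\geq1$ and all words $x,y$ of length at most $N$:
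\begin{IEEEeqnarray}{rCl}
P(xy)&\leq& C N^{\alpha}\,P(x)P(y)\;,\label{eq:upper}\\
P(xy)&\geq& c N^{-\gamma}\,P(x)P(y)\;.\label{eq:lower}
\end{IEEEeqnarray}
Here $0<c\leq1\leq C$ and $\alpha,\gamma\geq0$ are constants.

\Sasoglu\ and Tal \cite[Section VI]{SasogluTal} showed that an upper bound $\psi$ on $P(xy)/(P(x)P(y))$, for words of length $2^m$, gives (\ref{eq:recursion}) at step $m$ with $K=2\psi$. They deduced fast polarization for $\psi$-mixing processes satisfying (\ref{eq:upper}) with $\alpha=0$. The finite-state processes of Shuval and Tal \cite{ShuvalTal} also have $\alpha=0$. Long-range interactions lead to polynomial bounds instead. For instance, in an Ising chain with couplings $J/r^2$ at distance $r$, a block interacts with its complement with energy $O(J\log N)$, which gives (\ref{eq:upper}) and (\ref{eq:lower}) with $\alpha,\gamma=O(J)$. Arava and Tal \cite{AravaTal} handle a polynomial $K_m$ for the deletion channel. They start from a stretched exponential bound on $Z_m$, obtained by inserting guard bands. The difficulty in our setting is to get such a starting bound for the unmodified transform.

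We first note that an upper bound on the dependence, taken alone, permits no growth at all.

\begin{theo}
\label{theo:noGrowth}
Let $8\leq K_0\leq K_1\leq\cdots$ be unbounded. There is a stationary erasure source for which (\ref{eq:recursion}) holds with $K_m$ in place of $K$, and $Z_m$ converges almost surely to a fair bit, yet $Z_m\geq1/K_m$ always. If $K_m=8\cdot2^{\alpha m}$ with $\alpha>0$, the source satisfies (\ref{eq:upper}), and it satisfies (\ref{eq:lower}) with $\gamma=1$.
\end{theo}

Condition (\ref{eq:lower}) with a smaller $\gamma$ changes matters, although it plays no part in (\ref{eq:recursion}). The next two theorems are our main result.

\begin{theo}
\label{theo:exponent}
Let a stationary source with known state satisfy (\ref{eq:lower}) with $\gamma<1/2$. Then (\ref{eq:fast}) holds for all $0<\beta<1/2-\gamma$. If, in addition, (\ref{eq:recursion}) holds with $K_m=O(2^{2^{\kappa m}})$ in place of $K$, where $\kappa<1/2-\gamma$, then (\ref{eq:fast}) holds for all $0<\beta<1/2$.
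\end{theo}

\begin{theo}
\label{theo:sharp}
For every $\gamma>0$ there is a stationary erasure source satisfying (\ref{eq:lower}), for which $Z_m$ converges almost surely to a $\{0,1\}$-valued limit and $\prob[Z_m\to0]\geq1/4$, yet
\[
\liminf_{m\to\infty}\prob[Z_m\leq2^{-2^{\beta m}}]=0\;,\quad\mbox{for all $\beta>\max\{1/2-\gamma,0\}$}\;.
\]
If $\gamma>1/2$, then even $\liminf_{m\to\infty}\prob[Z_m<2^{-15m}]=0$.
\end{theo}

Thus, for sources with known state, the exponent guaranteed by (\ref{eq:lower}) is exactly $\max\{1/2-\gamma,0\}$, both almost surely and in probability. Informally, ruining a typical index takes a pattern of about $\sqrt N$ bad positions. Condition (\ref{eq:lower}) gives the source a chance $N^{-\gamma}$ of abandoning the pattern at each of them, so the pattern is completed with probability about $\exp(-N^{1/2-\gamma})$.

Our method also allows polynomial growth when no state is known.

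\begin{theo}
\label{theo:general}
Let a stationary source satisfy (\ref{eq:upper}) and (\ref{eq:lower}) with $\alpha+2\gamma<1/2$. Then (\ref{eq:fast}) holds for all $0<\beta<1/2$.
\end{theo}

Like Lemma~\ref{lemm:tal}, Theorems~\ref{theo:exponent} and~\ref{theo:general} turn convergence to $0$ into fast convergence, and do not evaluate $\prob[Z_m\to0]$. We do not claim that the conditions $\kappa<1/2-\gamma$ and $\alpha+2\gamma<1/2$ are optimal.

Sections~\ref{sec:exponent} and~\ref{sec:general} contain the proofs of Theorems~\ref{theo:exponent} and~\ref{theo:general}. The two examples are built in Sections~\ref{sec:noGrowth} and~\ref{sec:sharp}. Logarithms are to base $2$.

\section{Proof of Theorem~\ref{theo:exponent}}
\label{sec:exponent}
Define
\[
S_j\triangleq B_0+\cdots+B_{j-1}\;,\qquad R_j\triangleq\sum_{i\geq j}2^{-(S_i-S_j)}\;.
\]
Since $\E[2^{-B_0}]=3/4$, the sequence $R_j$ is stationary and ergodic with mean $4$. By the ergodic theorem, almost surely, for every $r\geq1$,
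\begin{equation}
\label{eq:typical}
\max_{j\leq n}|S_j-j/2|=o(n)\;,\quad
\frac1n\sum_{j\leq n}R_j\to4\;,\quad
\frac1n\sum_{j\leq n}2^{-(S_{j+r}-S_j)}\to(3/4)^r\;.
\end{equation}
Call such a sequence $B$ \emph{typical}. The middle limit implies that $\max_{j\leq n}R_j=o(n)$.

We will twice unroll a recursion of the form $L_{j+1}\geq2^{B_j}L_j-k_j$, with $k_j\geq0$. Dividing by $2^{S_{j+1}}$ and summing gives, for $n\geq m$,
\begin{equation}
\label{eq:unroll}
L_n\geq2^{S_n-S_m}\Bigl(L_m-\sum_{j\geq m}k_j\,2^{-(S_{j+1}-S_m)}\Bigr)\;.
\end{equation}

The following lemma does most of the work. It says that after staying small for slightly more than $2\gamma n$ steps, the process behaves up to step $n$ as if there were no memory. Expectations in the lemma are over $T$, with $B$ held fixed.

\begin{lemm}
\label{lemm:cut}
Assume (\ref{eq:lower}). Fix a typical $B$ and $0<\epsilon<1$. There exist $\delta>0$ and $n_0$ with the following property. Let $n\geq n_0$, $m_a\geq0$, and
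\[
m_b\triangleq m_a+\lceil(2\gamma+\epsilon)n\rceil\leq n\;.
\]
For $m_a\leq j\leq n$, let $z_j$ be a $[0,1]$-valued function on words of length $2^j$, such that for $|x|=|x'|=2^j$ and $j<n$,
\begin{equation}
\label{eq:pointwise}
z_{j+1}(xx')\leq
\begin{cases}
z_j(x)+z_j(x')&\mbox{if $B_j=0$,}\\
z_j(x)\,z_j(x')&\mbox{if $B_j=1$.}
\end{cases}
\end{equation}
If $\E[z_j]\leq\delta$ for all $m_a\leq j\leq m_b$, then $\E[z_n]\leq2^{-2^{S_n-S_{m_b}}}$.
\end{lemm}

\begin{IEEEproof}
Let $r$ be a large integer, to be chosen as a function of $\epsilon$, and put $\delta\triangleq2^{-3r-1}/r$. Split an interval of length $2^n$ into consecutive intervals of length $2^j$, and call these $j$-blocks. Fix an $m_b$-block. Fix also the word $p$ that precedes it in the interval, with $P(p)>0$. Let $\mu$ be the law of the block given $p$, and let
\[
A\triangleq\{x:z_{m_b}(x)\geq2^{-n}\}\;.
\]
We will bound $\mu(A)$, and may assume that it is positive. The plan is to cut a word of $A$ at a random place and continue it afresh. By (\ref{eq:lower}), each cut is fairly likely. We will see that different cuts give distinguishable words, so that their probabilities essentially add up. This is a tree version of the energy--entropy comparison for domain walls in Ising chains \cite{Thouless}.

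\emph{Choosing the cut.} Draw $x$ from $\mu(\cdot\,|A)$. For a $j$-block $V$, let $\Lambda(V)\geq0$ be the value of $-\log z_j$ on the restriction of $x$ to $V$. We choose nested blocks $V_{m_b}\supset\cdots\supset V_{m_a}$, starting with the whole $m_b$-block. If $B_j=1$, a fresh fair coin selects $V_j$ from the two halves of $V_{j+1}$. If $B_j=0$, then $V_j$ is the half with smaller $\Lambda$, ties going to the left.

By (\ref{eq:pointwise}), if $B_j=1$, the values of $\Lambda$ on the two halves add up to at most $\Lambda(V_{j+1})$. If $B_j=0$, then $\Lambda(V_j)\leq\Lambda(V_{j+1})+1$. In both cases, $\E[\Lambda(V_j)]\leq2^{-B_j}\E[\Lambda(V_{j+1})]+1$. As $\Lambda(V_{m_b})\leq n$, we get
\begin{equation}
\label{eq:Lambda}
\E[\Lambda(V_j)]\leq n\,2^{-(S_{m_b}-S_j)}+R_j\;.
\end{equation}

Let $s$ be the first position of $V_{m_a}$. Form a word $w=uv$ of length $2^{m_b}$, where $u$ is the part of $x$ before $s$, and $v$ is a fresh sample from $P$ of the remaining length. Write $\nu$ for the joint law of $s$ and $w$. Given $x$, no value of $s$ has probability above $1/d$, where $d\triangleq2^{S_{m_b}-S_{m_a}}$. Applying (\ref{eq:lower}) to the words $pu$ and $v$, we find that
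\[
\nu(s,w)\leq\frac{\mu(u)\,P(v)}{d\,\mu(A)}\leq\frac{2^{\gamma n}}{c\,d\,\mu(A)}\,\mu(w)\;.
\]
The divergence $\E[\log(\nu(w)/\mu(w))]$ is non-negative. Hence,
\begin{equation}
\label{eq:entropy}
H(s|w)=\E\left[\log\frac{\nu(w)}{\nu(s,w)}\right]\geq\log\bigl(c\,2^{-\gamma n}d\,\mu(A)\bigr)\;.
\end{equation}

\emph{Finding the cut.} We now show that $H(s|w)$ is small, by guessing $V_j$ from $w$ and $V_{j+1}$. Call an $i$-block \emph{weak} if $z_i\geq2^{-2r}$ on the restriction of $w$ to it. For $j\geq m_a+r$, we guess the right half of $V_{j+1}$ if and only if it contains a weak $i$-block with $j-r\leq i<j$. For smaller $j$ we guess arbitrarily. Let $e_j$ be the probability of a wrong guess, and consider $j\geq m_a+r$.

Suppose that $V_j$ is the left half. Then the right half lies in $v$, and has law $P$. It contains fewer than $2^{r+1}$ of the blocks in question. By Markov's inequality, each is weak with probability at most $2^{2r}\delta$. This case contributes at most $1/r$ to $e_j$.

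Suppose that $V_j$ is the right half. Suppose also that $\Lambda(V_j)\leq r$, and that for some $j-r\leq i<j$ with $B_i=1$ the coin selected the right half of $V_{i+1}$. The left half of $V_{i+1}$ then lies inside $V_j$ and before $s$, where $w$ agrees with $x$. Its value of $\Lambda$ is at most $\Lambda(V_{i+1})\leq2r$. It is therefore weak, and our guess is correct. Altogether,
\[
e_j\leq\frac1r+\frac{\E[\Lambda(V_j)]}{r}+2^{-(S_j-S_{j-r})}\;.
\]

By (\ref{eq:typical}), the first term on the right of (\ref{eq:Lambda}) exceeds $1$ for only $o(n)$ values of $j$. For these, and for the $r$ arbitrary guesses, we use $e_j\leq1$. Another use of (\ref{eq:typical}) gives
\[
\frac1n\sum_{j=m_a}^{m_b-1}e_j\leq\frac6r+(3/4)^r+o(1)\;,
\]
uniformly in $m_a$, $p$, and the functions $z_j$. By the chain rule and Fano's inequality, $H(s|w)\leq\sum_jh_2(e_j)$, where $h_2$ is the binary entropy function. Since $h_2$ is concave, we can fix $r$ so that $H(s|w)\leq\epsilon n/8$ for all large $n$.

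\emph{The remaining steps.} We have $\log d=(\gamma+\epsilon/2)n+o(n)$. Thus, (\ref{eq:entropy}) yields $\mu(A)\leq2^{-3\epsilon n/8+o(n)}$. Let $\zeta_j$ be the largest conditional mean of $z_j$, over all $j$-blocks and all possible words preceding them in the interval. We have shown that for large $n$,
\[
\zeta_{m_b}\leq2^{-n}+2^{-3\epsilon n/8+o(n)}\leq2^{-\epsilon n/4}\;.
\]
By (\ref{eq:pointwise}), $\zeta_{j+1}\leq2\zeta_j$ if $B_j=0$. If $B_j=1$, conditioning on the left half gives $\zeta_{j+1}\leq\zeta_j^2$. So (\ref{eq:unroll}) applies to $L_j=-\log\zeta_j$ with $k_j=1$, and gives $L_n\geq2^{S_n-S_{m_b}}(\epsilon n/4-R_{m_b})$. The last factor is at least $1$ for large $n$, and $\zeta_n=\E[z_n]$.
\end{IEEEproof}

We turn to the theorem. The events in (\ref{eq:fast}) increase with $m_0$, and each implies $Z_m\to0$. It thus suffices to prove the bound on $Z_m$, for all large $m$, when $B$ is typical and $Z_m\to0$.

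Let $z_j(x)$ be the Bhattacharyya parameter of a block of length $2^j$, conditioned on its states being $x$. The states are part of the side information, so $Z_j=\E[z_j]$. Given the states, adjacent blocks are independent. Hence (\ref{eq:pointwise}) holds, by the usual calculation.\footnote{See \cite[Proposition 5]{Arikan}. Neither identical laws nor uniform bits are needed. For $B_j=1$ the sum factors. For $B_j=0$, use $\sqrt{(p_0p_0'+p_1p_1')(p_0p_1'+p_1p_0')}\leq\sqrt{p_0p_1}\,(p_0'+p_1')+\sqrt{p_0'p_1'}\,(p_0+p_1)$.} Take $0<\epsilon<1-2\gamma$, and let $\delta$ be as in Lemma~\ref{lemm:cut}. Fix $m_a$ such that $Z_j\leq\delta$ for all $j\geq m_a$. The lemma gives
\[
-\log Z_n\geq2^{S_n-S_{m_b}}=2^{(1/2-\gamma-\epsilon/2)n+o(n)}\;.
\]
As $\epsilon$ may be arbitrarily small, the first claim follows.

For the second claim we use the device of \cite{Tal}; a step of this kind also appears in \cite{AravaTal}. Fix $0<\theta<1$. The first claim, with $\beta>\kappa$, shows that $K_m\leq Z_m^{-\theta}$ for all large $m$. From then on, $Z_{m+1}\leq Z_m^{1+B_m-\theta}$. Therefore
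\[
-\log Z_m\geq\bigl((1-\theta)(2-\theta)\bigr)^{m/2}\,2^{-o(m)}\;,
\]
and a small enough $\theta$ gives any $\beta<1/2$.

\section{Proof of Theorem~\ref{theo:general}}
\label{sec:general}
For a general source, (\ref{eq:pointwise}) is not available. We will show that it is nearly true in the late steps, with the side information of the early steps serving as a known state.

Fix $\epsilon>0$ with $\alpha+2\gamma+2\epsilon<1/2$. For large $n$, let
\[
m_a\triangleq\lfloor(1-2\gamma-2\epsilon)n\rfloor\;,\qquad N_a\triangleq2^{m_a}\;,\qquad N\triangleq2^n\;,\qquad M\triangleq N/N_a\;.
\]
Let $(U_t,Q_t)$, $1\leq t\leq M$, be the pairs carried by $M$ consecutive blocks of length $N_a$. Denote their joint law by $p$, and define
\[
\tilde p(u_1^M,q_1^M)\triangleq p(q_1^M)\prod_{t=1}^Mp(u_t|q_t)\;.
\]
The case $M=2$ of this comparison is used in \cite{SasogluTal}. The divergence of $p$ from $\tilde p$ is
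\[
\Delta_n\triangleq\sum_{t=1}^MH(U_t|Q_t)-H(U_1^M|Q_1^M)\;.
\]
Sum $\Delta_n$ over the $N_a$ values of $B_0,\ldots,B_{m_a-1}$. By the chain rule, the sum is
\[
M\,H(X_1^{N_a}|Y_1^{N_a})-H(X_1^N|Y_1^N)\leq M\,H(T_1^{N_a})-H(T_1^N)\leq M\log(CN^\alpha)\;.
\]
The first inequality is subadditivity of the entropy of $Y$. The second holds because (\ref{eq:upper}) bounds the mutual information between each block and its predecessors. Hence the mean of $\Delta_n$ over $B$ is $O(n\,2^{n-2m_a})$. By Markov's inequality and the Borel--Cantelli lemma, almost surely
\begin{equation}
\label{eq:Delta}
\Delta_n\leq n^3\,2^{n-2m_a}\;,\quad\mbox{for all large $n$}\;.
\end{equation}
In particular, $\Delta_n\to0$.

For $m_a\leq j\leq n$, let $z_j$ be the Bhattacharyya parameter of a block of length $2^j$ under $\tilde p$, conditioned on the $Q_t$ in that block. This is a function of the word that $T$ spells in the block. It satisfies (\ref{eq:pointwise}),\ since under $\tilde p$ the $U_t$ are independent given the $Q_t$.

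A Bhattacharyya parameter is the inner product of the unit vector $\sqrt{p_{U,Q}}$ with a fixed permutation of itself. The squared Euclidean distance between two such vectors is at most the divergence of the corresponding laws. Data processing now gives
\begin{equation}
\label{eq:close}
|Z_j-\E[z_j]|\leq2\sqrt{\Delta_n}\;,\quad m_a\leq j\leq n\;.
\end{equation}

Take a typical $B$ for which (\ref{eq:Delta}) holds and $Z_m\to0$. By (\ref{eq:close}), Lemma~\ref{lemm:cut} applies for all large $n$, with $m_b=(1-\epsilon)n+O(1)$. Thus,
\[
Z_n\leq2^{-2^{\epsilon n/2+o(n)}}+2n^{3/2}\,2^{n/2-m_a}\;.
\]
Put $L_n\triangleq-\log Z_n$. By our choice of $\epsilon$, there is a constant $\eta>0$ such that $L_n\geq(\alpha+2\eta)n$ for all large $n$. That is, $Z_n$ has dropped below $1/K_n$, and the recursion can take over.

By (\ref{eq:upper}) and \cite[Section VI]{SasogluTal}, we may use (\ref{eq:unroll}) with $k_j=\alpha j+\log(2C)$. The sum there equals $\alpha m(R_m-1)+R_m'$, where
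\[
R_m'\triangleq\sum_{j\geq m}\bigl(\alpha(j-m)+\log(2C)\bigr)2^{-(S_{j+1}-S_m)}\;.
\]
The $R_m'$ are identically distributed with finite mean, so $R_m'=o(m)$ almost surely. Next, if $B_m=\cdots=B_{m+l-1}=1$, then $R_m\leq2+2^{-l}R_{m+l}$. Hence the event $R_m\leq2+\eta$ has positive probability, and by ergodicity it almost surely occurs for infinitely many $m$. For a large such $m$, the bracket in (\ref{eq:unroll}) is at least $(2-\alpha)\eta m-R_m'\geq1$. We conclude that $L_n\geq2^{S_n-S_m}=2^{n/2+o(n)}$, which proves the theorem.

\section{Proof of Theorem~\ref{theo:noGrowth}}
\label{sec:noGrowth}
We begin with two tools, both needed again in the next section.

\emph{Convergence for erasure sources.} In an erasure source, the bit of a block is either determined by the side information or uniform given it. In the latter case we say that the block \emph{fails}. A block of length $2^{m+1}$ fails when at least one half fails if $B_m=0$, and when both halves fail if $B_m=1$. Let $F_1,F_2,F_3$ be the failure events of three consecutive blocks of length $2^m$. Then $Z_m=\prob[F_1]$, and $Z_{m+1}$ is $\prob[F_1\cup F_2]$ or $\prob[F_1\cap F_2]$. So $Z_m$ is a bounded martingale. As in \cite[Lemma 10]{SasogluTal},
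\[
|Z_{m+1}-Z_m|=\prob[F_1\setminus F_2]\geq\tfrac12\prob[F_1\setminus F_3]\;.
\]
Suppose that $T$ is strongly mixing: events separated by a gap are uniformly close to independent as the gap grows. The right side is then $\frac12Z_m(1-Z_m)+o(1)$. Hence the almost sure limit of $Z_m$ lies in $\{0,1\}$, and it equals $0$ with probability $\prob[T_1=0]$.

\emph{Switching chains.} Take a countable set of states, a law $\pi$ on it, a bijection $\tau$ preserving $\pi$, and a symmetric $[0,1]$-valued function $a$ on pairs of states. Given $\sigma_{t-1}$, draw $\sigma'$ from $\pi$. With probability $a(\tau\sigma_{t-1},\sigma')$ we \emph{jump}, and set $\sigma_t=\sigma'$. Otherwise, $\sigma_t=\tau\sigma_{t-1}$. This is a Metropolis-type rule \cite{Hastings}, and the symmetry of $a$ makes $\pi$ stationary. We run the chain in stationarity and output $f(\sigma_t)\in\{0,1\}$.

Let $\lambda(\sigma)\triangleq\sum_{\sigma'}\pi(\sigma')a(\sigma,\sigma')$. A \emph{history} lists the states and the jump times in an interval. The jumps divide it into \emph{segments}. The probability of a history is
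\begin{equation}
\label{eq:history}
\prod_{t\ \mathrm{starts\ a\ segment}}\pi(\sigma_t)\prod_{\mathrm{jump\ at}\ t}a(\tau\sigma_{t-1},\sigma_t)\prod_{\mathrm{no\ jump\ at}\ t}\bigl(1-\lambda(\sigma_t)\bigr)\;,
\end{equation}
where the last two products omit the first time of the interval.

We now build the source. For $i\geq1$, let $m_i$ be the least $m$ with $K_m\geq2^{i+3}$, and put $h_i\triangleq2^{-m_i-1}$. Put $h_0\triangleq1$. The states are $0,1,2,\ldots$, the map $\tau$ is the identity, and
\[
\pi(i)\triangleq2^{-i-1}\;,\qquad a(i,j)\triangleq\min\{h_i,h_j\}\;.
\]
We erase at time $t$ if and only if $\sigma_t\geq1$. The chain is irreducible, aperiodic and stationary, hence strongly mixing. So $Z_m$ converges to a fair bit.

Fix $N=2^m$, and let $I$ be the least $i\geq1$ with $m_i\geq m$. Then $K_m\geq2^{I+2}$. Also, $\lambda(I)\leq h_I\leq1/(2N)$, so state $I$ lasts $N$ steps without a jump with probability at least $1/2$. A fully erased block fails, and therefore
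\[
Z_m\geq\pi(I)/2=2^{-I-2}\geq1/K_m\;.
\]

Take a history with at most $N$ steps, and replace the state $i>I$ of one segment by $I$. The outputs are unchanged. By (\ref{eq:history}), the probability is multiplied by at least $\pi(I)/(2\pi(i))$. Applying this to the first segment shows that, for a word $y$ of length at most $N$ starting at time $1$,
\[
\prob[y\,|\,\sigma_0=i]\leq2\,\prob[y\,|\,\sigma_0=I]\leq2P(y)/\pi(I)\;,\quad i>I\;.
\]
For $i\leq I$ the left side is at most $P(y)/\pi(i)\leq P(y)/\pi(I)$. Thus $P(xy)\leq K_mP(x)P(y)$, which gives $\prob[F_1\cap F_2]\leq K_mZ_m^2$. Since also $\prob[F_1\cup F_2]\leq2Z_m$, the recursion holds.

The same replacement shows that, given an output word of length at most $N$, its first state is at most $I$ with probability at least $1/3$. This is equally true of its last state. A jump between such states has $a\geq h_I$, so $P(xy)\geq h_IP(x)P(y)/9$. If $K_m=8\cdot2^{\alpha m}$, then $m_i=\lceil i/\alpha\rceil$, and $m_I\leq m+1/\alpha+1$. Rounding an arbitrary $N$ up to a power of $2$, we obtain (\ref{eq:upper}), and (\ref{eq:lower}) with $\gamma=1$.

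\section{Proof of Theorem~\ref{theo:sharp}}
\label{sec:sharp}
A solid burst of erasures has $N$ places at which it can visibly end, which is why the last example had $\gamma=1$. We now use sparse patterns, with only about $\sqrt N$ such places. We construct a chain that ruins one block length, and then superpose a sequence of these chains. We may assume that $\gamma\leq1$.

\emph{One chain.} Fix $0<\epsilon<\gamma$ and $n\geq2$, and define
\[
D\triangleq2^n\;,\qquad\rho\triangleq2^{-6n}\;,\qquad k_0\triangleq\lceil\log n\rceil\;,\qquad\xi\triangleq1/2-\gamma+2\epsilon\;.
\]
Let $\mathcal B$ consist of those $b\in\{0,1\}^n$ with $b_0+\cdots+b_{k-1}\leq(1/2+\epsilon)k$ for all $k_0\leq k\leq n$. For $b\in\mathcal B$, define the pattern
\[
\mathcal C_b\triangleq\Bigl\{\sum_{j<n}t_j2^j:t_j\in\{0,b_j\}\Bigr\}\subseteq\mathbb Z_D\;.
\]
Number the positions of a block of length $D$ from $0$. If all positions in $\mathcal C_b$ are erased and $B$ begins with $b$, then the block fails, by induction on the steps. The pattern is sparse: for $k_0\leq k\leq n$, a cyclic interval of length $2^k$ meets at most two aligned blocks of that length, so it holds at most $2\cdot2^{(1/2+\epsilon)k}$ points of $\mathcal C_b$.

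Put
\[
h_k\triangleq2^{-1-(\gamma-\epsilon)k}\;,\qquad g_k\triangleq4^{-2-2^{\xi k}}\;,
\]
and let $w_{k_0},\ldots,w_n$ be the probability vector with $w_{k+1}=w_kg_k/2$. Note that $\sum_{j>k}w_j\leq w_kg_k$, and so $w_{k_0}\geq1/2$.

Our switching chain has an \emph{idle} state, with label $0$, output $0$, and probability $1-\rho$. It is fixed by $\tau$. The other states are the triples $(b,\phi,k)$, with $b\in\mathcal B$, phase $\phi\in\mathbb Z_D$, and label $k_0\leq k\leq n$. Such a state has probability $\rho w_k/(|\mathcal B|D)$, and outputs $1$ if and only if $\phi\in\mathcal C_b$. The map $\tau$ adds $1$ to the phase. For states $\sigma,\sigma'$ with labels $k,k'$, let
\[
a(\sigma,\sigma')\triangleq
\begin{cases}
1/D&\mbox{if $f(\sigma)=f(\sigma')=0$,}\\
\max\bigl\{1/D,\min\{h_k,h_{k'}\}\bigr\}&\mbox{otherwise.}
\end{cases}
\]

Since $\rho\leq1/D$, a state of label $k$ has
\begin{equation}
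\label{eq:stay}
1-\lambda(\sigma)\geq(1-2/D)\bigl(1-h_kf(\sigma)\bigr)\;.
\end{equation}
We have $(1-2/D)^D\geq1/16$ and $1-h_k\geq4^{-h_k}$. By sparsity, a segment of label $k\geq k_0$ and length at most $2^k$ therefore contributes at least $g_k$ to the last product in (\ref{eq:history}).

In particular, for $b\in\mathcal B$, the chain starts a block in state $(b,0,n)$ and outputs all of $\mathcal C_b$ with probability at least $\rho w_ng_n/D^2$. Each $g_k/2$ is at least $2^{-7\max\{1,D^\xi\}}$. Hence,
\begin{equation}
\label{eq:ruin}
\prob[\mbox{the output is $1$ throughout $\mathcal C_b$}]\geq2^{-15n\max\{1,D^\xi\}}\;.
\end{equation}

\emph{The lower bound for one chain.} Write $P_1$ for the law of its output. We claim that for $N\geq n$, and words $x,y$ of length at most $N$,
\begin{equation}
\label{eq:oneChain}
P_1(xy)\geq2^{-8}\min\{N,D\}^{-(\gamma-\epsilon)}P_1(x)P_1(y)\;.
\end{equation}
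Let $k\triangleq\min\{\lceil\log N\rceil,n\}$, and call a state \emph{light} if its label is at most $k$.

We first show that, given an output word of length at most $N$, its first state is light with probability at least $1/2$, and so is its last state. This is clear if $k=n$. Otherwise $N\leq2^k$. Take a history whose first (or last) segment has label $j>k$, and change that label to $k$. The outputs are unchanged, and no factor $a$ in (\ref{eq:history}) decreases. So the probability is multiplied by at least $w_kg_k/w_j$. For each $j$ this map is one-to-one, and $\sum_{j>k}w_j/(w_kg_k)\leq1$. Thus the labels above $k$ are together no more likely than the label $k$.

Next, we show that for every light state $\sigma$, with $y$ starting at time $1$,
\begin{equation}
\label{eq:fromLight}
\prob[y\,|\,\sigma_0=\sigma]\geq h_kP_1(y)/32\;.
\end{equation}
Let $u$ be the first time $1\leq t\leq|y|$ at which $y_t=1$ or $f(\tau^t\sigma)=1$. If there is none, let $u\triangleq|y|+1$. For $t\leq\min\{u,D\}$, by (\ref{eq:stay}), there is no jump before time $t$ with probability at least $1/16$. In that event, the outputs before time $t$ agree with $y$. Denote by $y^{(t)}$ the suffix of $y$ starting at $t$, and note that $P_1(y^{(t)})\geq P_1(y)$. There are three cases.
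\begin{itemize}
\item If $u=|y|+1\leq D$, the chain outputs $y$ with probability at least $1/16$, by not jumping.
\item If $u\leq\min\{|y|,D\}$, let the first jump occur at time $u$. Every light $\sigma'$ with $f(\sigma')=y_u$ has $a(\tau^u\sigma,\sigma')\geq h_k$. Summing over these $\sigma'$, and using the previous paragraph, gives a probability of at least $\frac1{16}\cdot h_k\cdot\frac12P_1(y^{(u)})$.
\item If $u>D$, let the first jump occur at any time $t\leq D$. As $a\geq1/D$, we get at least $\sum_{t=1}^D\frac1{16D}P_1(y^{(t)})$.
\end{itemize}
This proves (\ref{eq:fromLight}). Since $x$ ends in a light state with conditional probability at least $1/2$, we have $P_1(xy)\geq h_kP_1(x)P_1(y)/64$. Finally, $h_k\geq\frac14\min\{N,D\}^{-(\gamma-\epsilon)}$, and (\ref{eq:oneChain}) follows.

\emph{Superposition.} For $i\geq1$, take independent chains with parameters $\epsilon_i\triangleq\gamma/(i+1)$ and $n_i$. We give the associated quantities a subscript $i$. Choose $2\leq n_1<n_2<\cdots$ so that
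\begin{equation}
\label{eq:scales}
\prob[(B_0,\ldots,B_{n_i-1})\in\mathcal B_i]\geq1-1/i\qquad\mbox{and}\qquad n_i^{\epsilon_i}\geq\prod_{j<i}2^8D_j\;.
\end{equation}
The first requirement holds for all large $n_i$, by the strong law of large numbers. Let $T_t$ be the logical OR of the outputs of all the chains and of an independent fair bit, drawn afresh at each time. Then $\prob[T_t=0]\geq\frac12(1-\sum_i\rho_i)\geq1/4$.

Let us verify (\ref{eq:lower}). Given $N$, let $P'$ be the law obtained by keeping only the fair bits and the chains with $n_i\leq N$. Bounds of the form (\ref{eq:oneChain}) multiply over independent processes, and are preserved by symbol-by-symbol maps. Use the bound $2^{-8}N^{-(\gamma-\epsilon_i)}$ for the last chain kept, and $2^{-8}/D_j$ for the earlier ones. By (\ref{eq:scales}),
\[
P'(xy)\geq2^{-8}N^{-\gamma}P'(x)P'(y)\;.
\]
This also holds if no chain is kept.

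The fair bits mask the remaining chains. Indeed, an idle chain stays idle for one more step with probability at least $1-\rho_i$. So any word $v$ of length at most $2N$ has
\[
P'(v)\geq\Bigl(\frac12\prod_i(1-\rho_i)\Bigr)^{2N}\geq16^{-N}\;.
\]
The omitted chains output a $1$ somewhere in its span with probability at most $2N\sum_{n_i>N}\rho_i\leq16^{-N}$. Therefore $P'(v)/2\leq P(v)\leq2P'(v)$, and (\ref{eq:lower}) holds with $c=2^{-11}$.

Next, $T$ is strongly mixing. For chain $i$, consider the total variation distance between $\pi$ and the law of $\sigma_t$ given $\sigma_0$, averaged over $\sigma_0$. It is at most $(1-1/D_i)^t$, because $a\geq1/D_i$. It is also at most $2\rho_i$, because the idle state has probability $1-\rho_i$. The sum over $i$ bounds the dependence of events that are $t$ apart, and tends to $0$ by dominated convergence. By Section~\ref{sec:noGrowth}, $Z_m$ converges almost surely to a $\{0,1\}$-valued limit, and $\prob[Z_m\to0]\geq1/4$.

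Lastly, combine (\ref{eq:ruin}) and (\ref{eq:scales}). With probability at least $1-1/i$ over $B$,
\[
-\log Z_{n_i}\leq15n_i\max\bigl\{1,2^{(1/2-\gamma+2\epsilon_i)n_i}\bigr\}\;.
\]
If $\beta>\max\{1/2-\gamma,0\}$, the right side is below $2^{\beta n_i}$ for all large $i$. If $\gamma>1/2$, it equals $15n_i$ for all large $i$. Both claims of the theorem follow.

\end{document}
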